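\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\1{\mathbf{1}}
\renewcommand\epsilon{\varepsilon}

\title{Exact rates of uniform convergence under the\\ $\beta$-coefficients of $m$-dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrera and Gobet lift generalization bounds from independent to dependent samples using a $\beta$-coefficient that compares the past with a \emph{single} later observation. We ask whether this coefficient is as good for uniform convergence as the classical $\beta$-mixing coefficient. The answer depends on the Littlestone dimension of the hypotheses. For every decay of the coefficients we determine, up to universal constants, the worst-case expected uniform deviation in terms of the sample size, the VC dimension and the Littlestone dimension.

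We also show that summable coefficients guarantee Donsker's theorem for a VC class of sets if and only if its Littlestone dimension is finite. For all other VC classes, including half-lines, the necessary and sufficient condition on the decay is of Salem--Zygmund type, with critical rate $1/(m\log^2m)$. Finally we obtain the exact worst-case excess risk of least-squares regression. The upper bounds on rates need no stationarity, and stationary samples attain them.
\end{abstract}

\tableofcontents

\section{Introduction and background}

\subsection{The problem}

Let $Z_1,Z_2,\dots$ be random elements of a Polish space $S$, with laws $P_1,P_2,\dots$, and let $\cF$ be a family of Borel functions $S\to[0,1]$. Generalization bounds rest on estimates of
\[
\Delta_n(\cF):=\frac1n\sup_{f\in\cF}|\Sigma_n(f)|,\qquad \Sigma_n(f):=\sum_{k=1}^n\big(f(Z_k)-P_kf\big).
\]
Barrera and Gobet \cite[Definition 2.5]{BG} measure the dependence of the sample by its \emph{$\beta$-coefficients of $m$-dependence}
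\begin{equation}\label{beta}
\beta_Z(m):=\sup_k\ \E\,\big\|\P(Z_k\in\cdot\mid Z_i,\ i\le k-m)-P_k\big\|_{TV},
\end{equation}
where $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. The classical $\beta$-mixing coefficient has the whole future $(Z_k,Z_{k+1},\dots)$ in place of $Z_k$. The two agree for Markov chains, but in general \eqref{beta} is smaller \cite[Remark 3.15]{BG}.

For one bounded function the difference does not affect the central limit theorem, which holds for stationary ergodic samples as soon as \eqref{beta} is summable \cite{DR}. For bounded Vapnik--Chervonenkis (VC) families, Rio \cite{Rio98} proved the uniform central limit theorem when the \emph{classical} coefficients are summable. We ask:
\begin{quote}
\emph{Is anything lost, for uniform convergence, by looking at one future observation only? If so, for which families, and how much?}
\end{quote}

\subsection{Motivation}

The training samples that motivate \cite{BG} come from Monte Carlo algorithms. Think of an algorithm that is retuned from its own output. It may keep the law of each later draw on target, while the region where it moves slowly depends on its whole history. The coefficient \eqref{beta} does not register this long memory. We show that a supremum over hypotheses does register it, because the slow region can be steered towards the hypotheses whose error is already large.

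\subsection{Contributions of this paper}

A \emph{rate} is a nonincreasing sequence $b:\{0,1,\dots\}\to[0,1]$ with $b(0)=1$. A sample \emph{obeys} $b$ if $\beta_Z(m)\le b(m)$ for all $m\ge1$. For $K\in[1,\infty]$ put
\begin{gather}
B_N(u):=\sum_{0\le m<N}\big(b(m)\wedge u\big),\qquad
\Gamma_K(N):=\sum_{1\le k\le K}\Big(\frac{B_N(2^{-k})}{k}\Big)^{1/2},\notag\\
\rho_K(t):=\inf_{N\ge1}\big\{b(N)+\sqrt t\;\Gamma_K(N)\big\}.\label{rho}
\end{gather}

\begin{enumerate}
\item \emph{The exact rate} (Theorem \ref{main}). Among samples obeying $b$ and classes of sets with VC dimension at most $V$ and Littlestone dimension at most $L\in[V,\infty]$, the largest value of $\E\Delta_n$ is $\rho_{L/V}(V/n)$, up to universal constants. For $b(m)=(1+m)^{-\gamma}$, with $t=V/n$ and $\omega=\min\{L/V,\log(1/t)\}$, this is of order
\begin{equation}\label{poly}
\sqrt t\quad(\gamma>1),\qquad \sqrt{t\,\omega\log(1/t)}\quad(\gamma=1),\qquad (t\,\omega)^{\gamma/(1+\gamma)}\quad(\gamma<1).
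\end{equation}

\item \emph{A dichotomy for Donsker's theorem} (Theorem \ref{donsker}). For a nontrivial class of finite Littlestone dimension, the exact condition on the rate is $\sum_m b(m)<\infty$. For every VC class of infinite Littlestone dimension it is
\begin{equation}\label{SZ}
\sum_{m\ge2}\frac{1}{m\sqrt{\log m}}\Big(\sum_{k\ge m}b(k)\Big)^{1/2}<\infty .
\end{equation}
If $b(m)\asymp m^{-1}(\log m)^{-a}$, these conditions read $a>1$ and $a>2$. Hence Rio's theorem is false for the coefficient \eqref{beta}, already for the empirical distribution function.

\item \emph{Least squares} (Theorem \ref{ls}). The worst-case excess risk of bounded least-squares regression over VC families is of order $\rho_\infty(V/n)$. For every $\gamma>1$ this is the rate $\sqrt{V/n}$ of independent samples. When the bias does not vanish, \cite[Proposition 3.13]{BG} gives $n^{-(\gamma-1)/(2\gamma+1)}$ up to logarithms, and no convergence for $\gamma\le1$.
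\end{enumerate}

\subsection{Background literature}

The classical theory for stationary $\beta$-mixing samples is due to Yu \cite{Yu}, to Doukhan, Massart and Rio \cite{DMR}, and to Rio \cite{Rio98}. The last two works are the closest to ours. The quantity $B_\infty(u)$ is the squared $L_{2,\beta}$ norm, in the sense of \cite{DMR}, of an indicator of probability $u$, and $\Gamma_\infty(\infty)$ corresponds to their bracketing integral for half-lines. Rio showed that under classical mixing this integral need not be finite. We show that under \eqref{beta} its finiteness is necessary, and that it is sufficient without any bracketing assumption.

Deb and Mukherjee \cite{DM} give bracketing bounds for stationary samples with nonsummable classical coefficients, in which the exponent $\gamma/(1+\gamma)$ already appears. Dedecker, Kroll, Merlev\`ede and Wendler \cite{DKMW} treat geometric strong mixing, also by bracketing. Hanneke and Yang \cite{HY} handle VC families and nonstationary $\beta$-mixing samples by subsampling. Conditions on one future variable are standard in scalar limit theory \cite{DR,Rio17}. For distribution functions, \cite[Chapter 7]{Rio17} gives a maximal inequality under strong mixing that loses a factor $\log n$, and Donsker's theorem for rates $m^{-\gamma}$ with $\gamma>1$. We know of no earlier exact rate under \eqref{beta} for VC classes, nor of an earlier role for the Littlestone dimension in this question.

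Several ingredients are borrowed. Lemma \ref{smooth} is a version of an argument of Dedecker and Merlev\`ede \cite{DeMe}. Lemma \ref{little} applies Pisier's renorming idea \cite{Pis} to a theorem of Alon et al.\ \cite{ABD}. Descending a tree according to the signs of block sums is the device behind the regret lower bound of \cite{BPS}, and rare long visits are the usual source of examples for mixing rates \cite[Chapter 9]{Rio17}. In Section \ref{seclow} we hide such a descent in a stationary sample, so that \eqref{beta} sees the visits but not the path.

\paragraph{Organization of the paper.} Section \ref{secup} proves the upper bounds and Section \ref{seclow} constructs the extremal samples. Section \ref{secapp} deduces the three results above.

\section{Upper bounds for dependent samples}\label{secup}

\subsection{Notation and conventions}

\begin{itemize}
\item The letters $c,C$ denote positive universal constants which may change from line to line, and $\asymp$ is equality up to such constants.

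\item Families of functions are countable; pointwise measurable families reduce to this case as usual. Hypotheses depending on the time $k$ are covered by replacing $Z_k$ with $(k,Z_k)$. Sets are identified with their indicators.

\item $\cF$ has \emph{entropy index} $V\ge1$ if, for every probability $Q$ and $u\in(0,1]$, it contains a $u$-net for $L^1(Q)$ with at most $(e/u)^V$ elements. If the subgraphs of $\cF$ have VC dimension at most $d\ge1$, Haussler's packing bound $e(d+1)(2e/u)^d$ \cite{Hau} gives entropy index $4d$.

\item The \emph{Littlestone dimension} of a family of indicators is the supremum of the integers $\kappa$ with the following property. There are points $x_s$, indexed by the binary words of length less than $\kappa$, such that for each $\sigma\in\{0,1\}^\kappa$ some $f\in\cF$ satisfies $f(x_{\sigma_{1:i-1}})=\sigma_i$ for all $i\le\kappa$. It is at least the VC dimension and at most $\log_2|\cF|$. For half-lines it is infinite, by binary search.

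\item For a signed measure $x$, $|x|_1$ is the total mass of its variation, and $\|x\|_\cF:=\sup_{f\in\cF}|x(f)|$.

\item In this section the sample obeys $b$. We write $\E_i$ for conditional expectation given $\cE_i:=\sigma(Z_{1:i})$, which is trivial for $i\le0$. For $i\le k$ let $d_{i,k}:=\|\P(Z_k\in\cdot\mid\cE_i)-P_k\|_{TV}$, so that $\E d_{i,k}\le b(k-i)$.

\item We use the scales $u_j:=16^{1-2^j}$, $j\ge0$. They satisfy $u_0=1$, $u_{j+1}\le u_j/16$ and $\log(e/u_j)\le3\cdot2^j$. We set
\[
h(K):=\sup\{j\ge0:2^{j+1}-1\le K\},\qquad \Lambda_h(N):=\sum_{j=0}^h\big(2^jB_N(u_j)\big)^{1/2}.
\]
\end{itemize}

\begin{lemma}[Condensation]\label{cond}
$\Gamma_K(N)\asymp\Lambda_{h(K)}(N)$.
\end{lemma}
\begin{proof}
The numbers $a_k=B_N(2^{-k})^{1/2}$ are nonincreasing and $a_0\le\sqrt2a_1$. Let $h=h(K)$ and $s_h=\sum_{j\le h}2^{j/2}a_{2^j}$. Dyadic grouping gives $s_h/2\le\Gamma_K(N)\le s_{h+1}\le3s_h$. Since $\Lambda_h(N)=\sum_{j\le h}2^{j/2}a_{4(2^j-1)}$ and $2^j\le4(2^j-1)\le2^{j+2}$ for $j\ge1$, we also have $s_h/5\le\Lambda_h(N)\le\sqrt2s_h$.
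\end{proof}

\subsection{Berbee's lemma and small differences}\label{secberbee}

Berbee's lemma \cite[Lemma 5.1]{Rio17} concerns Polish-valued variables $W,W'$ and an independent uniform variable $U$. It provides a function of $(W,W',U)$ which has the law of $W'$, is independent of $W$, and differs from $W'$ with probability $\E\|\P(W'\in\cdot\mid W)-\P(W'\in\cdot)\|_{TV}$.

Fix $m\ge1$ and apply it to each pair $(Z_{1:k-m},Z_k)$, with independent $U_k$. Enlarge $\cE_i$ by $U_{1:i}$, which does not change the $d_{i,k}$. We obtain an adapted sequence $Z^*$ such that
\begin{equation}\label{coupling}
Z_k^*\sim P_k,\qquad Z_k^*\text{ is independent of }\cE_{k-m},\qquad\P(Z_k^*\ne Z_k)\le b(m).
\end{equation}
As in \cite{BG}, $Z^*$ is independent along each residue class modulo $m$.

\begin{lemma}[Small differences]\label{small}
Let $\cF$ have entropy index $V$, and let $\bar\mu=\frac1n\sum_{k\le n}P_k$. For $u\in(0,1]$ and $m\ge1$,
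\[
\E\sup\big\{|\Sigma_n(f-f')|:f,f'\in\cF,\ \bar\mu|f-f'|\le u\big\}\le nb(m)+11nu+9mV\log(e/u).
\]
\end{lemma}
\begin{proof}
Let $g$ range over all the functions $|f-f'|$. The supremum is at most
\[
3nu+\sum_{k}\1_{\{Z_k\ne Z_k^*\}}+\sum_I\sup_g\sum_{k\in I}\big(g(Z_k^*)-2P_kg\big),
\]
where $I$ runs over the residue classes. We use offset symmetrization, as in \cite{LRS}. Introduce an independent copy of $Z_I^*$ and independent signs $\epsilon_k$, and write $x-2y=\frac32(x-y)-\frac12(x+y)$. This bounds the expectation of the $I$-th term by $\E\sup_g\sum_{k\in I}(3\epsilon_k-1)g(Z_k^*)$.

Given $Z_I^*$, replace $g$ by an element of an empirical $2u$-net of size at most $(e/u)^{2V}$, at a cost of $8|I|u$. For $x\in[0,1]$ we have $\E\exp(\frac29(3\epsilon_k-1)x)\le\exp(\frac29(x^2-x))\le1$. So the expected maximum over the net is at most $9V\log(e/u)$.
\end{proof}

\subsection{Sums in smoothable seminorms}

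Let $(E,|\cdot|)$ be a finite-dimensional normed space. Call a seminorm $\|\cdot\|$ on $E$ \emph{$H$-smoothable} if for each $\lambda>0$ there is a differentiable $\Psi\ge\|\cdot\|$ with $\Psi(0)\le H/\lambda$, whose gradient is $\lambda$-Lipschitz from $|\cdot|$ to its dual norm. For example, on $(\R^d,|\cdot|_\infty)$ the norm itself is $\log(2d)$-smoothable, by $\Psi(x)=\lambda^{-1}\log\sum_i2\cosh(\lambda x_i)$.

\begin{lemma}[A projective inequality]\label{smooth}
Let $\|\cdot\|$ be $H$-smoothable. If $X_1,\dots,X_n$ are bounded, centered and adapted to a filtration $(\mathcal A_i)$, then
\[
\E\Big\|\sum_kX_k\Big\|\le2\sqrt{HW},\qquad W:=\sum_{i\le k}\E\big[\,|X_i|\;|\E[X_k\mid\mathcal A_i]|\,\big].
\]
\end{lemma}
\begin{proof}
With $s_k=X_1+\dots+X_k$, we have $\Psi(s_k)-\Psi(s_{k-1})\le\langle\nabla\Psi(s_{k-1}),X_k\rangle+\lambda|X_k|^2$. Write $\nabla\Psi(s_{k-1})=\nabla\Psi(0)+\sum_{i<k}(\nabla\Psi(s_i)-\nabla\Psi(s_{i-1}))$ and condition the $i$-th term on $\mathcal A_i$. Summing over $k$ gives $\E\Psi(s_n)\le H/\lambda+\lambda W$. Now optimize $\lambda$.
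\end{proof}

\begin{lemma}[Littlestone families]\label{little}
Let $\cF$ be a family of indicators of Littlestone dimension at most $L$, with $1\le L<\infty$. Then the conclusion of Lemma \ref{smooth} holds for random signed measures, with $\|\cdot\|=\|\cdot\|_\cF$, $|\cdot|=|\cdot|_1$ and $H=CL$.
\end{lemma}
\begin{proof}
By monotone convergence we may take $\cF$ finite. Restricting measures to the algebra it generates does not increase $|\cdot|_1$, so we may take $S$ finite. It remains to prove that $\|\cdot\|$ is $CL$-smoothable.

A \emph{walk} is a process $M_t=\sum_{i\le t}\epsilon_iy_i$, where the $\epsilon_i$ are independent signs, $y_i$ is a function of $\epsilon_{1:i-1}$, and $|y_i|\le1$. The bound on sequential Rademacher complexity in \cite{ABD} states that
\begin{equation}\label{rad}
\E\|M_t\|\le A\sqrt t,\qquad A=C\sqrt L,
\end{equation}
when all the $y_i$ are Dirac masses. It extends to all walks by backward induction. Indeed, the optimal value is a convex function of the current position, so an optimal step can be taken among the extreme points $\pm\delta_x$, and its sign is immaterial. If $\tau$ is an integrable stopping time, cut the stopped walk into blocks of length $t$ and apply \eqref{rad} conditionally to each block. This gives
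\begin{equation}\label{stop}
\E\|M_\tau\|\le A\sqrt t\;\E\lceil\tau/t\rceil\le A\sqrt t\,(1+\E\tau/t).
\end{equation}

Fix $\lambda>0$, let $\delta=A/(\lambda\sqrt t)$, and define
\[
\Psi_t(x):=\sup_{M,\tau}\E\big[\|x+\delta M_\tau\|-\lambda\delta^2\tau\big].
\]
This function is convex and $1$-Lipschitz. By \eqref{stop}, $\|x\|\le\Psi_t(x)\le\|x\|+A^2/\lambda$. Given $y\neq0$, let $r=\lceil|y|/\delta\rceil$. Take steps $y/(r\delta)$ until the sum of the signs reaches $\pm r$, which needs $r^2$ steps on average, and then continue almost optimally. This shows that
\[
\Psi_t(x)\ge\tfrac12\big(\Psi_t(x+y)+\Psi_t(x-y)\big)-\lambda(|y|+\delta)^2 .
\]
Let $\Psi$ be a subsequential limit as $t\to\infty$. For any subgradient $g$ of $\Psi$ at $x$ we obtain $0\le\Psi(x+y)-\Psi(x)-\langle g,y\rangle\le2\lambda|y|^2$. Thus $\Psi$ is differentiable and, whenever $|z|=|y|$,
\[
\langle\nabla\Psi(x+y)-\nabla\Psi(x),z\rangle\le\Psi(x+y+z)-\Psi(x)-\langle\nabla\Psi(x),y+z\rangle\le8\lambda|y|^2.
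\]
So the gradient is $8\lambda$-Lipschitz, and $\|\cdot\|$ is $8A^2$-smoothable.
\end{proof}

\subsection{Chaining with a varying lag}

For $m\ge1$ write $T_m(g):=\sum_{k\le n}\big(g(Z_k)-\E_{k-m}g(Z_k)\big)$.

\begin{lemma}[Finite families]\label{finite}
Let $\cG$ be a finite family of functions with $|g|\le1$ and $\bar\mu|g|\le u$, and let $\log(2|\cG|)\le H$. For $1\le m\le N$,
\[
\E\max_{g\in\cG}|T_N(g)|\le C\Big(nH\Big[m\big(u+b(m)\big)+\sum_{m\le l<N}b(l)\Big]\Big)^{1/2}+CmH .
\]
\end{lemma}
\begin{proof}
We first treat $T_m$. Let $\xi_k(g)$ be its $k$-th summand and $v_k(g)=P_k|g|+d_{k-m,k}$. Then $|\xi_k|\le2$ and $\E_{k-m}\xi_k^2\le v_k$, so $\E_{k-m}\exp(\pm\lambda\xi_k-\lambda^2v_k)\le1$ for $0<\lambda\le1/2$. Iterating along a residue class $I$ modulo $m$ gives $\E\max_{g,\pm}\sum_{k\in I}(\pm\xi_k-\lambda v_k)\le H/\lambda$. Hence
\[
\E\max_g|T_m(g)|\le\inf_{0<\lambda\le1/2}\Big\{\frac{mH}\lambda+\lambda n\big(u+b(m)\big)\Big\}\le2\sqrt{nHm(u+b(m))}+4mH.
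\]

Next, $T_N-T_m=\sum_kX_k$, where $X_k=\big((\E_{k-m}-\E_{k-N})g(Z_k)\big)_{g\in\cG}$. Apply Lemma \ref{smooth} in the maximum norm, with $\mathcal A_i=\cE_{i-m}$. We have $|X_i|\le2$. With $l=k-i+m$, the vector $\E_{i-m}X_k$ vanishes if $l\ge N$. Otherwise its norm is at most $2d_{i-m,k}+2d_{k-N,k}$, whose mean is at most $4b(l)$. So $W\le8n\sum_{m\le l<N}b(l)$.
\end{proof}

Given $N$, we use at scale $u_j$ the lag $m_j:=N\wedge\inf\{m\ge1:b(m)\le u_j\}$. It satisfies
\begin{equation}\label{lag}
m_ju_j+\sum_{m_j\le l<N}b(l)=B_N(u_j).
\end{equation}

\begin{thm}[Uniform deviations, VC version]\label{upvc}
If $\cF$ has entropy index $V$, then for all $n,N\ge1$,
\[
\E\Delta_n(\cF)\le C\big(b(N)+\sqrt{V/n}\,\Lambda_\infty(N)\big).
\]
Consequently $\E\Delta_n(\cF)\le C\rho_\infty(V/n)$.
\end{thm}
\begin{proof}
Put $H_j=V2^j$ and $A_j=(nH_jB_N(u_j))^{1/2}$. Let $\pi_0f=0$. For $j\ge1$ let $\pi_jf$ be a point nearest to $f$ in a $u_j$-net of $\cF$ for $L^1(\bar\mu)$ with at most $e^{3H_j}$ elements.

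Let $J$ be the first $j\ge0$ such that $u_j\le b(N)$ or $nu_j\le m_jH_j$. By \eqref{lag},
\begin{equation}\label{stopchain}
nu_J\le nb(N)+A_J,\qquad\text{and}\qquad b(m_j)\le u_j,\quad m_jH_j\le A_j\quad\text{for }j<J.
\end{equation}
If $J=0$, the first inequality and $\Delta_n\le1$ prove the theorem. Otherwise it suffices to show that, for $0\le j_0<J$,
\begin{equation}\label{tail}
\E\sup_f|\Sigma_n(f-\pi_{j_0}f)|\le C\Big(nb(N)+\sum_{j\ge j_0}A_j\Big).
\end{equation}
We have
\[
|\Sigma_n(f-\pi_{j_0}f)|\le|\Sigma_n(f-\pi_Jf)|+\sum_{j=j_0}^{J-1}|T_N(\pi_{j+1}f-\pi_jf)|+2\sum_kd_{k-N,k}.
\]
The last term has mean at most $2nb(N)$. To the $j$-th links apply Lemma \ref{finite} with $u=2u_j$, $H=10H_j$ and $m=m_j$. By \eqref{lag} and \eqref{stopchain}, their expected maximum is at most $CA_j$.

To the first term apply Lemma \ref{small} with $u=u_J$ and $m=N\wedge\lceil A_{J-1}/H_{J-1}\rceil$. By \eqref{stopchain}, $m\ge m_{J-1}$ and $mH_J\le4A_{J-1}$. If $m=N$, then $nb(m)=nb(N)$. If $m<N$, then $b(m)\le u_{J-1}$ gives $mb(m)\le B_N(u_{J-1})$, so that
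\[
nb(m)\le\frac{A_{J-1}^2}{mH_{J-1}}\le A_{J-1}.
\]
Together with the bound on $nu_J$, this proves \eqref{tail}. The last assertion follows from Lemma \ref{cond}.
\end{proof}

A finite Littlestone dimension allows us to truncate the series.

\begin{thm}[Uniform deviations, Littlestone version]\label{upl}
Let $\cF$ be a family of indicators with VC dimension at most $V$ and Littlestone dimension at most $L$, where $1\le V\le L<\infty$. Then $\E\Delta_n(\cF)\le C\rho_{L/V}(V/n)$.
\end{thm}
\begin{proof}
Let $h=h(L/V)$, so that $L\le4V2^h$. Fix $N$ and take the coupling \eqref{coupling} with $m=m_h$.

The sequence $Z^*$ obeys the rate $l\mapsto(1\wedge2b(l))\1_{\{l<m\}}$, because $\beta_{Z^*}(l)\le b(l)+b(m)$ for $l<m$. Theorem \ref{upvc}, with $m$ in place of $N$, bounds its expected uniform deviation by $C\sqrt{V/n}\,\Lambda_\infty(m)$. For $j>h$, \eqref{lag} gives $B_m(u_j)\le mu_j\le16^{h-j}B_N(u_h)$. Therefore $\Lambda_\infty(m)\le C\Lambda_h(N)$.

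It remains to bound $\E\|\sum_kD_k\|_\cF$, where $D_k=\delta_{Z_k}-\delta_{Z_k^*}$. If $m=N$, this is at most $nb(N)$. If $m<N$, then $b(m)\le u_h$, and \eqref{coupling} gives
\[
\E|\E_{k-l}D_k|_1\le2b(m\vee l)\le2\big(b(l)\wedge u_h\big)\qquad(l\ge0).
\]
Apply Lemma \ref{little} to $X_k=D_k-\E_{k-N}D_k$. Here $|X_k|_1\le4$ and $\E_{k-l}X_k=0$ for $l\ge N$, so $W\le16nB_N(u_h)$. Thus
\[
\E\Big\|\sum_kD_k\Big\|_\cF\le2nb(N)+C\sqrt{LnB_N(u_h)}\le2nb(N)+C\sqrt{Vn}\,\Lambda_h(N).
\]
Take the infimum over $N$ and use Lemma \ref{cond}.
\end{proof}

\section{Stationary samples with the largest deviations}\label{seclow}

In this section we fix a rate $b$, integers $V\ge1$ and $n\ge32V$, and $K\in[1,\infty]$. We put $h=h(K)$ and $\theta=32V/n\le1$.

\subsection{Dividing the rate among the scales}

The sample will make long visits to rare points. In the next definition, $w_{j,l}$ is proportional to the time spent in visits of length $2^l$ at scale $j$.

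\begin{dfn}[Budgets]
A \emph{budget} is a finitely supported array of nonnegative numbers $w_{j,l}$, $0\le j\le h$, $l\ge0$, such that
\begin{enumerate}
\item[(a)] $\sum_lw_{j,l}\le u_j$ for all $j$;
\item[(b)] $\sum_j\sum_{l:2^l>m}w_{j,l}\le b(m)$ for all $m\ge1$;
\item[(c)] every nonzero entry satisfies $w_{j,l}\ge\theta2^{j+l}$.
\end{enumerate}
Its \emph{gain} is $G(w):=\sum_j\big(\theta2^j\sum_l2^lw_{j,l}\big)^{1/2}$.
\end{dfn}

\begin{lemma}[A good budget]\label{budget}
Some budget satisfies $G(w)\ge c\rho_K(V/n)$.
\end{lemma}
\begin{proof}
Call $(j,l)$, with $j\le h$, \emph{affordable} if $\theta2^{j+l}\le u_j\wedge b(2^l-1)$. In that case the array with the single entry $w_{j,l}=\theta2^{j+l}$ is a budget of gain $\theta2^{j+l}$. The pair $(0,0)$ is affordable. Let $\eta\le1$ be the largest gain obtained in this way. Since $\rho_K(V/n)\le1+\Gamma_\infty(1)\le C$, we may assume $\eta\le1/2$.

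Write $2\eta=\theta2^s$, and let $J$ be the largest $j\le h$ with $u_j\ge2\eta$. No pair with $j+l=s$ is affordable. Hence $s>J$, as otherwise $(s,0)$ would be affordable. Considering the pair $(J,s-J)$, we see that $N:=2^{s-J}$ satisfies
\begin{equation}\label{choiceN}
b(N)\le2\eta,\qquad\theta2^JN=2\eta .
\end{equation}

For $u\in(0,1]$ let $\phi(u)$ be the largest $2^l\le N$ with $b(2^l-1)\ge u$. The set $\{\phi>m\}$ has Lebesgue measure at most $b(m)$. Also $\#\{0\le m<N:b(m)\ge u\}\le2\phi(u)$, whence $B_N(u)\le2\int_0^u\phi$. Let $I_j=(u_{j+1},u_j]$ for $j<h$, let $I_h=(0,u_h]$ if $h$ is finite, and let $e_j=\int_{I_j}\phi$. Then
\begin{equation}\label{energy}
\Lambda_h(N)\le\sqrt2\sum_{j\le h}2^{j/2}\sum_{j\le k\le h}\sqrt{e_k}\le C\sum_{j\le h}\sqrt{2^je_j}.
\end{equation}

For $j\le J$, let $w_{j,l}$ be the measure of $I_j\cap\{\phi=2^l\}$ if this measure is at least $\theta2^{j+l}$. Set all other entries to zero. This is a budget. For $j\le J$, the discarded entries contribute at most $\frac43(\theta2^jN)^2\le6\eta^24^{j-J}$ to $\theta2^je_j$. For $J<j\le h$ we have $e_j\le Nu_j$ and $u_j\le2\eta\,16^{J+1-j}$, so $\theta2^je_j\le64\eta^28^{J-j}$. Hence $\sum_j\sqrt{\theta2^je_j}\le G(w)+C\eta$.

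By \eqref{choiceN}, \eqref{energy} and Lemma \ref{cond}, $\rho_K(V/n)\le C(G(w)+\eta)$. So either $w$ or the best single-entry budget has the required gain.
\end{proof}

\subsection{A hidden descent through a forest}

\begin{dfn}[Forests]
A family $\cF$ of indicators \emph{carries a $(V,\kappa)$-forest} if there are points $x_*$ and $x_{v,s}$, for $1\le v\le V$ and binary words $s$ of length less than $\kappa$, with the following property. For each $\sigma\in\{0,1\}^{V\times\kappa}$ some $f_\sigma\in\cF$ satisfies
\[
f_\sigma(x_*)=0,\qquad f_\sigma(x_{v,\sigma_{v,1:i-1}})=\sigma_{v,i}\qquad(v\le V,\ i\le\kappa).
\]
\end{dfn}

\begin{prop}[Extremal samples]\label{low}
There is an integer $\kappa\le K$ with the following property. If $\cF$ carries a $(V,\kappa)$-forest, then there are a stationary sequence $(Z_k)_{k\in\Z}$ obeying $b$, with $\beta_Z(n)=0$, and a random $f^*\in\cF$ such that
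\begin{equation}\label{moments}
\E\Sigma_n(f^*)\ge cn\rho_K(V/n),\qquad\|\Sigma_n(f^*)\|_{L^2}\le C\,\E\Sigma_n(f^*).
\end{equation}
\end{prop}
\begin{proof}
Take $w$ from Lemma \ref{budget}. Let $j_1$ be the largest index of a nonzero row of $w$, and $\kappa=2^{j_1+1}-1\le K$.

\emph{Step 1: the schedule.} Time is divided into \emph{cycles} of length $T=\lceil n/2\rceil$. A cycle consists of consecutive \emph{stages} $i=1,\dots,\kappa$, followed by idle time. Put $p_i=4^{-i}$. If $2^j\le i<2^{j+1}$, stage $i$ consists of
\[
r_{i,l}:=\Big\lfloor\frac{T\,w_{j,l}}{16\cdot2^{j+l}p_i}\Big\rfloor
\]
intervals of length $2^l$, for each $l$. We call these intervals \emph{slots}. By (a), the total length of the slots is at most
\[
\frac T{16}\sum_j2^{-j}u_j\frac{16^{2^j}}3\le\frac{2T}3,
\]
so they fit in a cycle. If $w_{j,l}>0$, then (c) shows that the number inside the integer part is at least the integer $V/p_i$. Therefore
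\begin{equation}\label{many}
r_{i,l}\,p_i\ge V\qquad\text{and}\qquad r_{i,l}\,p_i\ge\frac{Tw_{j,l}}{32\cdot2^{j+l}}.
\end{equation}

\emph{Step 2: the sample.} Give each slot $a$ of stage $i$ an independent label $\xi_a$. It equals each of $1,\dots,V$ with probability $p_i/V$, and equals $0$ otherwise. Writing $\ell_a$ for the length of $a$, put
\[
D_{v,i}:=\sum_{a\text{ in stage }i}\ell_a\big(\1_{\{\xi_a=v\}}-p_i/V\big),\qquad\sigma_{v,i}:=\1_{\{D_{v,i}>0\}}.
\]
Let $\mu$ give mass $p_i/(2V)$ to each node $x_{v,s}$ with $s$ of length $i-1$, and the remaining mass to $x_*$. The nodes have total mass $\sum_i2^{i-2}p_i\le1/4$. To a slot $a$ of stage $i$ attach
\begin{equation}\label{Q}
Q_a:=\mu+\frac12\sum_{v=1}^V\big(\1_{\{\xi_a=v\}}-p_i/V\big)\big(\delta_{x_{v,\sigma_{v,1:i-1}}}-\delta_{x_*}\big).
\end{equation}
All the resulting masses are nonnegative, so $Q_a$ is a probability. The nodes in \eqref{Q} are determined by earlier stages. Hence
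\begin{equation}\label{hidden}
\E[Q_a\mid\text{labels of earlier slots}]=\mu,\qquad\E\|Q_a-\mu\|_{TV}\le p_i .
\end{equation}
Let the cycles start at the times $U+T\Z$, with $U$ uniform on $\{1,\dots,T\}$, and use independent labels in different cycles. Given $U$ and the labels, draw the $Z_k$ independently with laws $Q^{(k)}$. Here $Q^{(k)}=Q_a$ if $k$ lies in the slot $a$, and $Q^{(k)}=\mu$ in idle time. The sequence is stationary, with marginal law $\mu$.

\emph{Step 3: the coefficients.} Fix $k$ and $m$. Condition on $U$, on $(Z_i)_{i\le k-m}$, and on the labels of the slots that begin by time $k-m$. Conditioning on this larger $\sigma$-field can only increase \eqref{beta}, and the later labels keep their product law. A slot of length at most $m$ containing $k$ begins after $k-m$. So if $k$ lies in such a slot or in idle time, the conditional law of $Z_k$ is $\mu$, by \eqref{hidden}. For longer slots we use the second part of \eqref{hidden}. Averaging over $U$ and using (b),
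\[
\beta_Z(m)\le\frac1T\sum_i\sum_{l:2^l>m}r_{i,l}2^lp_i\le\frac1{16}\sum_j\sum_{l:2^l>m}w_{j,l}\le b(m).
\]
No slot is longer than $n$, so $\beta_Z(n)=0$.

\emph{Step 4: the deviation in one cycle.} The cycle beginning at $U$ lies inside $\{1,\dots,n\}$. Let $f^*=f_\sigma$, where $\sigma$ belongs to this cycle. By \eqref{Q},
\[
M:=\sum_{k=U}^{U+T-1}(Q^{(k)}-\mu)f^*=\frac12\sum_{v,i}D_{v,i}\,\sigma_{v,i}=\frac12\sum_{v,i}D_{v,i}^+ .
\]
Let $s_i^2=\E D_{v,i}^2\ge\frac{3p_i}{4V}\sum_l4^lr_{i,l}$. By \eqref{many}, every slot of stage $i$ has $\ell_a^2\le\frac43s_i^2$. Hence $\E D_{v,i}^4\le3s_i^4+\frac43s_i^4\le5s_i^4$, and H\"older's inequality gives $\E D_{v,i}^+=\frac12\E|D_{v,i}|\ge s_i/5$.

The second part of \eqref{many} gives $s_i^2\ge c(n/V)2^{-j}\sum_l2^lw_{j,l}$ for each of the $2^j$ stages with $2^j\le i<2^{j+1}$. With $\zeta:=V\sum_is_i$, we conclude that
\[
\E M\ge\zeta/10,\qquad\|M\|_{L^2}\le\zeta/2,\qquad\zeta\ge cnG(w)\ge cn\rho_K(V/n).
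\]

\emph{Step 5: the remaining terms.} Write $\Sigma_n(f^*)=M+R_1+R_2$, where $R_1=\sum_{k\le n}(f^*(Z_k)-Q^{(k)}f^*)$. Given $U$ and all the labels, $R_1$ is centered with variance at most $n$. The term $R_2$ is the sum of $(Q^{(k)}-\mu)f^*$ over parts of the two neighbouring cycles. Condition on $U$ and on the labels of the central cycle, which fixes $f^*$. The contributions of the successive slots to $R_2$ are then martingale differences, with variances at most $\ell_a^2p_i/4$. So $\E R_2=0$ and $\E R_2^2\le V\sum_is_i^2\le\zeta^2$. Finally $\rho_K(t)\ge\sqrt{t/2}$, so that $\sqrt n\le C\zeta$. This proves \eqref{moments}.
\end{proof}

\begin{remark}[What the coefficient does not see]
The path followed in the early stages determines the nodes at which later observations are correlated with each other. By \eqref{hidden}, it has no effect on the law of any single later observation.
\end{remark}

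\section{Exact rates and some applications}\label{secapp}

\subsection{The worst-case uniform deviation}

For a family of indicators, set $K(\cF)=1$ if its Littlestone dimension is finite, and $K(\cF)=\infty$ otherwise.

\begin{thm}[Exact rate]\label{main}
Let $b$ be a rate. The suprema over $Z$ below may be taken over all samples obeying $b$, or only over the stationary ones.
\begin{enumerate}
\item[(i)] Let $V\ge1$ be an integer, $L\in[V,\infty]$ and $n\ge32V$. Then
\[
\sup_{\cF}\ \sup_Z\ \E\Delta_n(\cF)\asymp\rho_{L/V}(V/n),
\]
where $\cF$ ranges over the families of indicators, on any Polish space, with VC dimension at most $V$ and Littlestone dimension at most $L$.
\item[(ii)] Let $\cF$ be a family of indicators with finite VC dimension and a nonconstant member. There is a constant $C_\cF$, depending only on $\cF$, such that for $n\ge32$,
\[
c\,\rho_{K(\cF)}(1/n)\le\sup_Z\E\Delta_n(\cF)\le C_\cF\,\rho_{K(\cF)}(1/n).
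\]
\end{enumerate}
\end{thm}
\begin{proof}
The upper bounds follow from Theorems \ref{upvc} and \ref{upl}, since $\rho_K(at)\le\sqrt a\,\rho_K(t)$ for $a\ge1$. In (ii), Theorem \ref{upl} is used with $V=L$.

For the lower bound in (i), take $\kappa\le L/V$ from Proposition \ref{low}. On distinct points $x_*,x_{v,s}$, define $f_\sigma(x_*)=0$, and $f_\sigma(x_{v,s})=1$ exactly when the word $s1$ is an initial segment of $\sigma_v$. This family carries a $(V,\kappa)$-forest. Two nodes of one tree cannot be shattered, because the value $1$ at a deepest one determines the value at the other. So the VC dimension is at most $V$. The family has at most $2^{V\kappa}$ members, so its Littlestone dimension is at most $L$. Proposition \ref{low} applies.

In (ii), if $f\in\cF$ is nonconstant then $\{0,f\}$ carries a $(1,1)$-forest, and adding $0$ to $\cF$ does not change $\Delta_n$. If the Littlestone dimension is infinite, $\cF$ carries $(1,\kappa)$-forests for every $\kappa$. Indeed, take a tree of depth $\kappa+1$, let $x_*$ be its root, and keep the subtree corresponding to the value $0$. In both cases Proposition \ref{low} applies with $K=K(\cF)$.
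\end{proof}

\begin{exam}[Polynomial rates]
Let $b(m)=(1+m)^{-\gamma}$, and allow constants to depend on $\gamma$. If $\gamma>1$, then $B_N(2^{-k})\le C2^{-k(1-1/\gamma)}$ and $\Gamma_K(N)\asymp1$. If $\gamma=1$, then $B_N(2^{-k})\asymp\log(1+N2^{-k})$. If $\gamma<1$, then $B_N(2^{-k})\asymp N(2^{-k}\wedge N^{-\gamma})$. In the last two cases we get, respectively,
\[
\Gamma_K(N)^2\asymp(K\wedge\log2N)\log2N\qquad\text{and}\qquad\Gamma_K(N)^2\asymp(K\wedge\log2N)N^{1-\gamma}.
\]
The choices $N=\lceil1/t\rceil$ for $\gamma\ge1$ and $N=\lceil(t\omega)^{-1/(1+\gamma)}\rceil$ for $\gamma<1$ give the orders in \eqref{poly}. No other choice does better. For $\gamma\le1$ and $N\le t^{-1/4}$ the term $b(N)$ is already at least of that order, while for larger $N$ we have $\log2N\ge\frac14\log(1/t)$.
\end{exam}

\subsection{Donsker's theorem}

We say that $b$ \emph{guarantees Donsker's theorem} for $\cF$ if, for every stationary ergodic sequence obeying $b$, the process $n^{-1/2}\Sigma_n$ converges weakly in $\ell^\infty(\cF)$ to a tight centered Gaussian process.

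\begin{thm}[The exact condition for Donsker's theorem]\label{donsker}
Let $\cF$ be a family of indicators with finite VC dimension and a nonconstant member.
\begin{enumerate}
\item[(i)] If its Littlestone dimension is finite, $b$ guarantees Donsker's theorem if and only if $\sum_mb(m)<\infty$.
\item[(ii)] If its Littlestone dimension is infinite, $b$ guarantees Donsker's theorem if and only if \eqref{SZ} holds.
\end{enumerate}
When the condition fails, $\sqrt n\,\Delta_n(\cF)$ is unbounded in probability for some stationary ergodic sequence obeying $b$. Moreover, \eqref{SZ} is sufficient for every $[0,1]$-valued family with a finite entropy index.
\end{thm}

Condition \eqref{SZ} is the condition of Salem and Zygmund \cite{SZ} for the continuity of a random Fourier series with coefficients $\sqrt{b(k)}$.

\begin{proof}
\emph{Step 1: the conditions.} We claim that in both cases the condition is $\Gamma_K(\infty)<\infty$, with $K=K(\cF)$. This is clear for $K=1$. For $K=\infty$, both conditions imply $A:=\sum_mb(m)<\infty$, so assume this. Let $\tau(m)=\sum_{k\ge m}b(k)$ and $M_j=4^{2^j}$, so that $u_j=16/M_j^2$. By condensation, \eqref{SZ} is equivalent to $\sum_j(2^j\tau(M_j))^{1/2}<\infty$. Since $b(k)\le A/k\le Au_j$ for $k\ge M_{j+1}$, and $A\ge1$,
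\[
A^{-1}\tau(M_{j+1})\le B_\infty(u_j)\le16/M_j+\tau(M_j).
\]
The claim follows from Lemma \ref{cond}.

\emph{Step 2: sufficiency.} By \cite[Theorem 1]{DR}, a stationary ergodic, centered, adapted and square integrable sequence $(X_k)$ satisfies the central limit theorem if $\sum_{k\ge0}X_0\E[X_k\mid\text{past at time }0]$ converges in $L^1$. For bounded functions of $Z_k$ this follows from $\sum_mb(m)<\infty$. So the finite-dimensional laws converge. For tightness it suffices to find maps $\pi$ on $\cF$ with finite range which make
\begin{equation}\label{equi}
\limsup_n\ n^{-1/2}\,\E\sup_f|\Sigma_n(f-\pi f)|
\end{equation}
arbitrarily small.

Suppose that $\cF$ has entropy index $V$ and \eqref{SZ} holds. Apply \eqref{tail} with $N=n$. Then $J\to\infty$ and $\sqrt n\,b(n)\to0$. For $\pi=\pi_{j_0}$, the quantity \eqref{equi} is thus at most $C\sum_{j\ge j_0}(V2^jB_\infty(u_j))^{1/2}$, the tail of a convergent series.

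Suppose now that the Littlestone dimension is at most $L<\infty$ and that $b$ is summable. Call \emph{atoms} the classes of points that $\cF$ does not separate. We show that there are only countably many. Any uncountable set of atoms is split by some $f$ into two uncountable parts. Otherwise, deleting a countable side for each of the countably many $f$ would leave distinct atoms that are not separated. Hence uncountably many atoms would produce trees of every depth with the roles of points and functions exchanged. This is impossible by a theorem of Shelah and Hodges (see \cite{ALMM}): the Littlestone dimension is finite exactly when the configurations $f_i(x_j)=\1_{\{i\le j\}}$ have bounded size, a condition which is symmetric in points and functions.

Let $\mu$ be the marginal law, and let $F$ be a finite union of atoms with $\mu(F^c)\le u$. The map $\pi f=f\1_F$ has finite range. Apply Lemma \ref{little} to the restrictions $X_k$ of $\delta_{Z_k}-\mu$ to $F^c$. They satisfy $|X_k|_1\le2$ and $\E|\E_{k-l}X_k|_1\le2(b(l)\wedge u)$. So \eqref{equi} is at most $C\sqrt{LB_\infty(u)}$, which tends to $0$ with $u$.

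\emph{Step 3: necessity.} If $\Gamma_K(\infty)=\infty$, then $b(N)>0$ for all $N$, and \eqref{rho} gives $\sqrt n\,\rho_K(1/n)\to\infty$. Put $\alpha_1=1/2$, and choose recursively an increasing sequence $n_r\ge32$, each term twice a prime, such that
\[
\alpha_r\sqrt{n_r}\,\rho_K(1/n_r)\ge rC_r,\qquad C_r:=2+\sum_{s<r}\sqrt{n_s},\qquad\alpha_{r+1}:=\alpha_r/n_r .
\]
Let $(Z^{(r)},f_r^*)$, $r\ge1$, be independent outputs of Proposition \ref{low} for $V=1$ and $n=n_r$, with the forests from the proof of Theorem \ref{main}(ii). Independently at each time, let $Z_k=Z_k^{(r)}$ with probability $\alpha_r$, and let $Z_k$ be a fixed point with the remaining probability.

This sequence is stationary. It obeys $b$, by the independence of the components and the convexity of total variation. It is a factor of the product of an i.i.d.\ sequence with the rotations of the groups $\Z/(n_r/2)\Z$. Their orders are distinct primes, so it is ergodic.

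Fix $r$, let $n=n_r$, and let $\Sigma_n^{(s)}$ be the centered sum of $Z^{(s)}$. Write $\Sigma_n(f_r^*)=\alpha_r\Sigma_n^{(r)}(f_r^*)+R$. The remainder $R$ has three parts.
\begin{itemize}
\item The random selection of components contributes a conditionally centered term, of $L^2$ norm at most $\sqrt n$.
\item A component $s<r$ is independent of $f_r^*$, and its covariances vanish from lag $n_s$ on. It contributes at most $\sqrt{nn_s}$ in $L^2$.
\item The components $s>r$ contribute at most $n\sum_{s>r}\alpha_s\le1$.
\end{itemize}
So $\|R\|_{L^2}\le C_r\sqrt n$. By \eqref{moments} and the Paley--Zygmund inequality, $\alpha_r\Sigma_n^{(r)}(f_r^*)\ge crC_r\sqrt n$ with probability at least $c$. Chebyshev's inequality now gives $\P(\sqrt{n_r}\,\Delta_{n_r}(\cF)\ge cr/2)\ge c/2$ for all large $r$.
\end{proof}

\begin{exam}[The Kolmogorov--Smirnov statistic]
Apply the theorem to half-lines. There is a stationary ergodic real sequence with $\beta_Z(m)=O(1/(m\log^2m))$ such that $\sqrt n\sup_x|F_n(x)-F(x)|$ is unbounded in probability, where $F_n$ and $F$ are the empirical and marginal distribution functions. Every bounded function of $Z_k$ nevertheless satisfies the central limit theorem. No such sequence exists if $\log^2m$ is replaced by $\log^{2+\epsilon}m$.
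\end{exam}

\subsection{The excess risk of least-squares regression}

Let $(X_k,Y_k)$ take values in $S\times[0,1]$, let $\Phi_k(X_k)=\E[Y_k\mid X_k]$, and let $\widehat\Phi_n$ be a measurable minimizer over $\cF$ of $\sum_{k\le n}(f(X_k)-Y_k)^2$, assumed to exist. As in \cite{BG}, the risk of a function $f$ is $\mathcal R(f)=\frac1n\sum_{k\le n}\int(f-\Phi_k)^2\,d\P_{X_k}$.

\begin{thm}[Exact weak rate]\label{ls}
If the sample obeys $b$ and the subgraphs of $\cF$ have VC dimension at most $V+1$, where $V\ge1$, then
\[
\E\,\mathcal R(\widehat\Phi_n)-\inf_{f\in\cF}\mathcal R(f)\le C\rho_\infty(V/n).
\]
For $n\ge32V$ there are such a family and a stationary sample obeying $b$ for which the left-hand side is at least $c\rho_\infty(V/n)$, whichever minimizer is chosen.
\end{thm}
\begin{proof}
The excess risk is at most twice the uniform deviation of the losses $(f(x)-y)^2$. These are $2$-Lipschitz in $f(x)$, so they have entropy index $8(V+1)$. Theorem \ref{upvc} gives the upper bound.

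For the lower bound, take the family $\cF_0$, the sample $Z$ with marginal $\mu$, and the function $f^*$ used for Theorem \ref{main}(i) with $L=\infty$. Let the $Y_k$ be independent fair bits. Put $X_k=Z_k$ if $Y_k=1$, and let $X_k$ be a fresh draw from $\mu$ otherwise. This sample is stationary and obeys $b$, and $\Phi_k=1/2$.

Let $W=\sum_{k\le n}(2Y_k-1)f^*(X_k)$. Given $Z$ and $f^*$, it has mean $\frac12\Sigma_n(f^*)$ and variance at most $n$. By \eqref{moments}, $\E W\ge cn\rho_\infty(V/n)\ge c\sqrt n$ and $\|W\|_{L^2}\le C\E W$. Put $\epsilon=\E W/(4n)\le1/8$. The Paley--Zygmund inequality gives $\P(W>2n\epsilon)\ge c$.

Let $\cF$ consist of $\cF_0$ and the constant function $\epsilon$. Adding one function raises the VC dimension by at most one. The empirical loss of $f^*$ is $\sum_kY_k-W$, and that of the constant is at least $\sum_kY_k-2n\epsilon$. So on the event $\{W>2n\epsilon\}$ every minimizer is an indicator. Indicators have risk $1/4$, whereas the constant has risk $1/4-\epsilon(1-\epsilon)$. The expected excess risk is therefore at least $c\epsilon$.
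\end{proof}

\begin{remark}[Scope]
Theorem \ref{ls} compares the risk with the bias itself. The faster rates of \cite[Theorem 3.10]{BG} compare it with a multiple $\lambda>1$ of the bias, which is a different problem. Our lower bounds concern the empirical measure and least squares under \eqref{beta}. We do not claim them for all estimators, or for samples whose classical coefficients are bounded by $b$.
\end{remark}

\end{document}
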